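\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear-quadratic control under non-Markovian switching\\
with unbounded weights: a sharp tail condition\\ for the Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

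\begin{document}
\maketitle

\begin{abstract}
We consider a finite-dimensional, finite-horizon linear-quadratic problem for a
controlled diffusion with random coefficients. The filtration is arbitrary, so
any switching mechanism is allowed. The control weight is the identity, and the
state weights $S$ and $G$ are nonnegative and may be unbounded. Suppose that the
coefficients of the state equation are bounded and that
$\Gamma=|G|+\int_0^T|S_t|\,dt$ has a moment of order greater than one. Then the
backward stochastic Riccati equation has a minimal nonnegative solution, which
gives the value and the optimal feedback. We find the exact tail condition on
$\Gamma$ that guarantees uniqueness among nonnegative solutions whose supremum
has a moment of order greater than one. When the control acts on the drift only,
a bound $\P(\Gamma>q(s))\le e^{-s}$ with $q\ge1$ nondecreasing guarantees
uniqueness if and only if $\int_0^\infty q(s)^{-1/3}ds=\infty$. When the control
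may act on the noise, $1/3$ is replaced by $1/2$. If the integral converges,
there is a two-dimensional system with a continuum of nonnegative solutions, each
having moments of all orders.
\end{abstract}

\section{Introduction}

The question we address is most easily described for a regime-switching system
\[
dX_t=\big(A(t,I_t)X_t+B(t,I_t)u_t\big)\,dt+\sum_{j=1}^dC^j(t,I_t)X_t\,dW^j_t,
\qquad X_0=x\in\R^n,
\]
in which the control $u$ has to minimize
\[
\E\Big[\int_0^T\big(\ip{S_tX_t}{X_t}+|u_t|^2\big)\,dt+\ip{GX_T}{X_T}\Big].
\]
Here $W$ is a Brownian motion, the regime $I$ is the piecewise constant process
built from an independent marked point process, and $S$, $G$ are nonnegative
definite. Confortola, Fuhrman, Guatteri and Tessitore \cite{CFGT} solved this
problem with no Markov assumption on $I$, and with coefficients depending on the
whole past of $(W,I)$. They assume that the compensator of the point process is
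continuous and that $A,B,C,S,G$ are bounded. They prove that a backward
stochastic Riccati equation has exactly one bounded nonnegative solution, and
that this solution gives the value function and the optimal feedback.

In such a model boundedness of the weights is a real restriction. It excludes a
terminal penalty proportional to a Poisson number of switches, or to the square
of a Gaussian mark. One might expect that sufficiently many moments can replace
it. We show that this is true for existence and false for uniqueness, and we
determine which tails can be allowed.

We work in an arbitrary filtration, with the state equation
\begin{equation}\label{state}
dX_t=(A_tX_t+B_tu_t)\,dt+\sum_{j=1}^d(C^j_tX_t+D^j_tu_t)\,dW^j_t .
\end{equation}
The model of \cite{CFGT} has $D=0$, and in that case the Riccati equation reads
\[
-dP_t=(A_t'P_t+P_tA_t+C_t'P_tC_t+C_t'Q_t+Q_tC_t-P_tB_tB_t'P_t+S_t)\,dt
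-Q_t\,dW_t-dM_t,\qquad P_T=G,
\]
where $M$ is a local martingale orthogonal to $W$. The general form is
\eqref{riccati}. Solutions are always understood to be nonnegative definite. Let
\begin{equation}\label{Gamma}
\Gamma=|G|+\int_0^T|S_t|\,dt,\qquad
\gamma=\begin{cases}3&\text{if }D=0,\\ 2&\text{otherwise,}\end{cases}
\end{equation}
and suppose that $A,B,C,D$ are bounded and $\Gamma\in L^p$ for some $p>1$. Our
results are as follows.
\begin{enumerate}
\item The Riccati equation has a minimal solution. It satisfies
$\sup_t|P_t|\in L^p$ and gives the value function and the optimal feedback
(Theorem \ref{th:exist}, Proposition \ref{pr:moments} and Theorem
\ref{th:synthesis}).
\item Let $q:[0,\infty)\to[1,\infty)$ be nondecreasing, with
\begin{equation}\label{tail}
\P\big(\Gamma>q(s)\big)\le e^{-s},\qquad s\ge0 .
\end{equation}
If
\begin{equation}\label{test}
\int_0^\infty q(s)^{-1/\gamma}\,ds=\infty,
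\end{equation}
then there is no other solution for which $\sup_t|P_t|$ has a moment of order
greater than one (Theorem \ref{th:unique}).
\item For each $\gamma\in\{2,3\}$ and each $q$ violating \eqref{test}, there are
data with $n=2$ that satisfy \eqref{tail} and admit a continuum of solutions,
each having moments of all orders (Theorem \ref{th:sharp}). For $\gamma=3$ the
example has two regimes and one switch, and it meets every hypothesis of
\cite{CFGT} except the boundedness of $G$.
\end{enumerate}
In particular, in the model of \cite{CFGT} boundedness of $S$ and $G$ can be
replaced by
\[
\E\exp(\varepsilon\,\Gamma^{1/3})<\infty\quad\text{for some }\varepsilon>0,
\]
and the exponent $1/3$ cannot be lowered. Neither the continuity of the
compensator nor the independence of $I$ and $W$ is used, as long as $W$ is a
Brownian motion in the given filtration. Existence and synthesis are in fact
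proved for coefficients that satisfy only pathwise conditions, under the
necessary and sufficient assumption that some linear feedback has finite cost.

The Riccati equation with random coefficients goes back to Bismut \cite{Bi}. In a
Brownian filtration it was solved by Peng \cite{Pe} for $D=0$ and by Tang
\cite{Ta03,Ta15} in general. Later work covers Poisson jumps \cite{ZDM},
indefinite weights \cite{SXY}, indefinite weights with Markov switching
\cite{WLXZ} or with jumps \cite{DWXZ}, and degenerate problems \cite{ZYM}. The
relation between solvability of the equation and existence of an optimal feedback
is studied in \cite{LWZ}. All these papers assume bounded weights. Unbounded data
are treated for a scalar state in \cite{KP}, by means of comparison theorems. In
the matrix case the closest result we know is due to Ackermann, Kruse, Petrov and
Popier \cite[Proposition 2.6]{AKPP}. For the dynamics $\dot X=AX-u$ in a Brownian
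filtration, with a more general quadratic cost, they obtain a solution and the
optimal feedback when the state weights have third moments. That proposition does
not assert uniqueness.

Our main contribution is the criterion given by 2 and 3. The existence proof
adapts Tang's idea of inverting the optimal flow \cite{Ta03}, combined with a
Hilbert space argument as in \cite{SXY}. The uniqueness proof studies the
Wronskian of two solutions at a randomized stopping time. Condition \eqref{test}
is analogous in form to T\"acklind's test for the heat equation \cite{Tac}. The
counterexample compresses an infinite-horizon problem into $[0,T]$; on an
infinite horizon it is classical that different terminal requirements can select
different solutions of the Riccati equation \cite{Wi}.

We do not consider indefinite weights or jumps of the state. We also leave open
the uniqueness question for unbounded $A,B,C,D$.

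\section{General framework and notation}\label{s:frame}

We fix $T>0$ and a complete probability space $(\Omega,\F,\P)$ with a complete,
right-continuous filtration $(\F_t)_{t\in[0,T]}$ such that $\F_0$ is trivial.
The process $W=(W^1,\dots,W^d)$ is an $(\F_t)$-Brownian motion. Stopping times
take values in $[0,T]$, and $\E^{\F_\tau}$ is the conditional expectation given
$\F_\tau$. Localizing sequences are increasing and, almost surely, equal to $T$
from some index on.

A local martingale $M$ is \emph{orthogonal to $W$} if $M_0=0$ and $[M,W^j]=0$ for
all $j$. Every local martingale null at $0$ can be written uniquely as
$\sum_j\int Q^j\,dW^j+M$, with $Q$ predictable, $\int_0^T|Q|^2dt<\infty$ a.s.\
and $M$ orthogonal to $W$. This is the Kunita--Watanabe decomposition applied to
its continuous part.

In \cite{CFGT} the filtration is generated by $W$ and an independent marked point
process with values in a space $K$, whose compensator $\nu$ is continuous in
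time. There a square-integrable martingale orthogonal to $W$ has the form
$\int_0^\cdot\int_KU_s(y)\,\tilde\mu(ds,dy)$, where $\tilde\mu$ is the
compensated jump measure and $\E\int|U|^2d\nu<\infty$; see
\cite[Section 2]{CFGT}. Our unknown $M$ therefore corresponds to the unknown $U$
of that paper.

We write $\cS_n$ for the symmetric $n\times n$ matrices and $\cS_n^+$ for the
nonnegative definite ones. A prime denotes transposition, $\mathrm{Id}$ is an
identity matrix, and $|\cdot|$ is the Euclidean or the operator norm. Sums over
the Brownian index are omitted, so that $C'PC=\sum_j(C^j)'PC^j$ and
$Q\,dW=\sum_jQ^jdW^j$. The letter $c$ denotes finite constants that may change
from line to line.

We recall a standard fact (see \cite[Chapter V]{Pr}). If $a,b^j$ are predictable
matrix processes with $\int_0^T(|a|+|b|^2)\,dt<\infty$ a.s., then
\begin{equation}\label{linear}
d\Phi_t=a_t\Phi_t\,dt+b_t\Phi_t\,dW_t,\qquad\Phi_0=\mathrm{Id},
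\end{equation}
has a unique continuous solution, and a.s.\ $\Phi_t$ is invertible for all
$t\in[0,T]$.

\section{Assumptions and formulation of the problem}

The processes $A,C^j$ (of size $n\times n$), $B,D^j$ (of size $n\times k$) and
$S$ (with values in $\cS_n^+$) are predictable. The variable $G$ is
$\F_T$-measurable with values in $\cS_n^+$. Recall $\Gamma$ and $\gamma$ from
\eqref{Gamma}. Of the following conditions, $(A_1)$ is always in force, and the
others are assumed only where stated.

\begin{hypothesis}\leavevmode
\begin{itemize}
\item[$(A_1)$] Almost surely,
$\int_0^T(|A_t|+|B_t|^2+|C_t|^2+|S_t|)\,dt+\sup_t|D_t|<\infty$.
\item[$(A_2)$] $A,B,C,D$ are bounded, and $\Gamma\in L^p$ for some
$p\in(1,\infty)$.
\item[$(A_3)$] Some nondecreasing $q:[0,\infty)\to[1,\infty)$ satisfies
\eqref{tail} and \eqref{test}.
\end{itemize}
\end{hypothesis}

\begin{remark}
If $\E\exp(\varepsilon\Gamma^{1/\gamma})<\infty$ for some $\varepsilon>0$, then
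Markov's inequality gives $(A_3)$ with $q(s)=c(1+s)^\gamma$. The function
$q(s)=(1+s)^\gamma\log^a(e+s)$, $a\ge0$, satisfies \eqref{test} exactly when
$a\le\gamma$.
\end{remark}

A \emph{control} is a predictable $\R^k$-valued process $u$ with
$\int_0^T|u|^2dt<\infty$ a.s. A \emph{trajectory} on $[\tau,T]$ is a pair
$Z=(X,u)$, where $u$ is a control and $X$ is a continuous adapted solution of
\eqref{state} on $[\tau,T]$. Let $\Psi$ solve \eqref{linear} with $(a,b)=(A,C)$.
Given $X_\tau$ and $u$, the unique solution of \eqref{state} is
\begin{equation}\label{voc}
X_t=\Psi_t\Big(\Psi_\tau^{-1}X_\tau+\int_\tau^t\Psi_s^{-1}(B_s-C_sD_s)u_s\,ds
+\int_\tau^t\Psi_s^{-1}D_su_s\,dW_s\Big).
\end{equation}
For trajectories $Z=(X,u)$ and $\hat Z=(Y,v)$ we put
\[
\ell_t(Z,\hat Z)=\ip{S_tX_t}{Y_t}+\ip{u_t}{v_t},\qquad
L_\tau(Z,\hat Z)=\int_\tau^T\ell_s(Z,\hat Z)\,ds+\ip{GX_T}{Y_T},
\]
and we write $\ell_t(Z)$, $L_\tau(Z)$ when $\hat Z=Z$. Given $(t,x)$, the problem
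is to minimize over all controls the cost
\[
J(t,x,u)=\E^{\F_t}L_t(Z)\in[0,\infty],\qquad Z=(X,u),\quad X_t=x .
\]

\begin{definition}
A \emph{gain} is a predictable $k\times n$ matrix process $\Theta$ with
$\int_0^T|\Theta|^2dt<\infty$ a.s. Its \emph{flow} $\Phi$ is the solution of
\eqref{linear} with $(a,b)=(A+B\Theta,C+D\Theta)$. Its \emph{closed loop
trajectories} are $(\Phi x,\Theta\Phi x)$, $x\in\R^n$. The gain has \emph{finite
cost} if $\E L_0(Z)<\infty$ for all of them.
\end{definition}

Put $\Psi^*_\tau=\sup_{s\in[\tau,T]}|\Psi_s\Psi_\tau^{-1}|$. When $A,B,C,D$ are
bounded, the usual estimates for stochastic differential equations give
\begin{equation}\label{sde}
\E^{\F_\tau}(\Psi^*_\tau)^r\le c_r\quad(1\le r<\infty),\qquad
\E\sup_t|X_t|^2\le c\Big(|X_0|^2+\E\int_0^T|u_t|^2dt\Big),
\end{equation}
for all stopping times $\tau$ and all trajectories on $[0,T]$.

\section{Solution of the control problem}

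\subsection{The fundamental relation}

For $P\in\cS_n^+$ and $Q\in(\cS_n)^d$ define
\begin{gather*}
\cA_t(P,Q)=A_t'P+PA_t+C_t'PC_t+C_t'Q+QC_t+S_t,\\
\cB_t(P,Q)=B_t'P+D_t'PC_t+D_t'Q,\qquad \cR_t(P)=\mathrm{Id}+D_t'PD_t .
\end{gather*}
When no arguments are shown, these are evaluated at $(P_{t-},Q_t)$. The Riccati
equation is
\begin{equation}\label{riccati}
-dP_t=(\cA_t-\cB_t'\cR_t^{-1}\cB_t)\,dt-Q_t\,dW_t-dM_t,\qquad P_T=G .
\end{equation}

\begin{definition}\label{def:sol}
A \emph{solution} is a triple $(P,Q,M)$ satisfying \eqref{riccati}, where $P$ is
adapted and c\`adl\`ag with values in $\cS_n^+$, $Q$ is predictable with values
in $(\cS_n)^d$ and $\int_0^T|Q|^2dt<\infty$ a.s., and $M$ is an $\cS_n$-valued
local martingale orthogonal to $W$. It is an \emph{$L^{1+}$ solution} if
$\sup_t|P_t|\in L^r$ for some $r>1$.
\end{definition}

Since $P$ determines $Q$ and $M$, we also call $P$ a solution. By $(A_1)$ and
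$\cR\ge\mathrm{Id}$, the process
\begin{equation}\label{gain}
\Theta_t=-\cR_t^{-1}\cB_t
\end{equation}
is a gain, which we call the gain of $P$. We need the usual completion of squares
in a bilinear and local form.

\begin{proposition}\label{pr:fund}
Let $P$ be an $\cS^+_n$-valued semimartingale with $dP=-F\,dt+Q\,dW+dM$, where
$Q,M$ are as in Definition \ref{def:sol}. Let $Z=(X,u)$ and $\hat Z=(Y,v)$ be
trajectories on $[0,T]$.
\begin{enumerate}
\item The process $\ip{P_tX_t}{Y_t}+\int_0^t\ell_s(Z,\hat Z)\,ds$ is the sum of a
local martingale and the time integral of
\begin{equation}\label{drift}
\ip{(\cA-F)X+\cB'u}{Y}+\ip{\cB X+\cR u}{v}.
\end{equation}
If $F=\cA-\cB'\cR^{-1}\cB$, this drift equals
\begin{equation}\label{fund}
\ip{\cR(u-\Theta X)}{v-\Theta Y}.
\end{equation}
The same holds on $[0,\tau]$ if $P$ is given only up to a stopping time $\tau$.
\item If $P$ is a solution and $Z$ is a closed loop trajectory of its gain, then
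for every stopping time $\tau$
\begin{equation}\label{super}
\E^{\F_\tau}L_\tau(Z)\le\ip{P_\tau X_\tau}{X_\tau},\qquad
\E\ip{P_\tau X_\tau}{X_\tau}\le\ip{P_0X_0}{X_0}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The covariations of $M$ with $X$ and $Y$ vanish. By It\^o's formula the drift of
$\ip{PX}{Y}$ is therefore
\begin{multline*}
-\ip{FX}{Y}+\ip{P(AX+Bu)}{Y}+\ip{PX}{AY+Bv}+\ip{P(CX+Du)}{CY+Dv}\\
+\ip{Q(CX+Du)}{Y}+\ip{QX}{CY+Dv}.
\end{multline*}
Adding $\ell(Z,\hat Z)$ gives \eqref{drift}. Substituting $\cB=-\cR\Theta$ and
$\cA-F=\Theta'\cR\Theta$ gives \eqref{fund}. In the situation of part 2,
$\ip{PX}{X}+\int_0^\cdot\ell_s(Z)\,ds$ is thus a nonnegative local martingale
with final value $L_0(Z)$. It is a supermartingale, and \eqref{super} follows.
\end{proof}

\subsection{Existence for the Riccati equation}

Let $\cT$ be the vector space of trajectories $Z$ on $[0,T]$ with
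$\E L_0(Z)<\infty$. We first construct the optimal trajectories from time $0$.

\begin{proposition}\label{pr:flow}
Suppose that some gain has finite cost. Then there are matrix processes
$\Xi,\Upsilon$ with $\Xi_0=\mathrm{Id}$ such that
$\bar Z^x=(\Xi x,\Upsilon x)\in\cT$ for all $x$, and the following holds. Let $H$
be the c\`adl\`ag $\cS_n^+$-valued process given by
$\ip{H_tx}{y}=\E^{\F_t}L_t(\bar Z^x,\bar Z^y)$. Let $Z=(Y,v)$ be a trajectory on
$[\tau,T]$, and let $\eta$ be $\F_\tau$-measurable with $Y_\tau=\Xi_\tau\eta$.
Then, on the event $\{\E^{\F_\tau}L_\tau(Z)<\infty\}$,
\begin{equation}\label{orth}
\E^{\F_\tau}L_\tau(\bar Z^x,Z)=\ip{H_\tau x}{\eta},\qquad
\E^{\F_\tau}L_\tau(Z)=\ip{H_\tau\eta}{\eta}+\E^{\F_\tau}L_\tau(Z-\bar Z^\eta).
\end{equation}
\end{proposition}

\begin{proof}
Let $\cT_0\subset\cT$ consist of the trajectories starting from $0$, with the
scalar product $\E L_0(\cdot,\cdot)$. This is a Hilbert space. Indeed, the
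controls of a Cauchy sequence converge in $L^2(\Omega\times[0,T])$. By
\eqref{voc} the states converge uniformly in probability to the state of the
limit control. Fatou's lemma then gives convergence in $\cT_0$.

Take the closed loop trajectory from $x$ of a gain with finite cost, and subtract
its orthogonal projection on $\cT_0$. The result $\bar Z^x$ is linear in $x$,
starts from $x$, and is orthogonal to $\cT_0$.

The trajectory $\hat Z=Z-\bar Z^\eta$ on $[\tau,T]$ starts from $0$, and
$\E^{\F_\tau}L_\tau(\hat Z)$ is finite wherever $\E^{\F_\tau}L_\tau(Z)$ is. If it
is bounded on $E\in\F_\tau$, then $\one_E\one_{(\tau,T]}\hat Z\in\cT_0$, and so
$\E[\one_EL_\tau(\bar Z^x,\hat Z)]=0$. Hence
$\E^{\F_\tau}L_\tau(\bar Z^x,\hat Z)=0$ on the event in the statement. By
linearity this remains true with $\eta$ in place of $x$. Both identities follow
by writing $Z=\bar Z^\eta+\hat Z$.
\end{proof}

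\begin{theorem}\label{th:exist}
Under $(A_1)$, equation \eqref{riccati} has a solution if and only if some gain
has finite cost. In that case $\Xi$ is invertible on $[0,T]$ and
$P=(\Xi^{-1})'H\,\Xi^{-1}$ is a solution. Its gain $\Theta$ satisfies
$\Upsilon=\Theta\Xi$. This solution is minimal, that is, $P\le\tilde P$ for every
solution $\tilde P$.
\end{theorem}

\begin{proof}
The gain of a solution has finite cost by \eqref{super}. Conversely, let
$\Theta^0$ be a gain with finite cost and flow $\Phi$, and write
$Z^y=(\Phi y,\Theta^0\Phi y)$.

\emph{First step: definition of $P$ while $\Xi$ is invertible.} For $m\ge2$ let
$\tau_m=\inf\{t:|\det\Xi_t|\le1/m\}\wedge T$, and put
$P=(\Xi^{-1})'H\,\Xi^{-1}$ on $[0,\tau_m]$. On this interval $\Xi^{-1}$ is an
It\^o process, and $H+\int_0^\cdot(\Xi'S\,\Xi+\Upsilon'\Upsilon)\,ds$ is a
martingale. By the product rule and Section \ref{s:frame} we have
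$dP=-F\,dt+Q\,dW+dM$ on $[0,\tau_m]$, with $M$ orthogonal to $W$. These
decompositions are consistent in $m$. For $Z=(Y,v)\in\cT$ and $\tau\le\tau_m$,
formula \eqref{orth} with $\eta=\Xi_\tau^{-1}Y_\tau$ gives
\begin{equation}\label{two}
\ip{P_\tau\Xi_\tau x}{Y_\tau}=\E^{\F_\tau}L_\tau(\bar Z^x,Z),\qquad
\ip{P_\tau Y_\tau}{Y_\tau}\le\E^{\F_\tau}L_\tau(Z).
\end{equation}

\emph{Second step: identification of $F$.} By \eqref{two}, the process
$\ip{P\,\Xi x}{Y}+\int_0^\cdot\ell_s(\bar Z^x,Z)\,ds$ is a martingale on
$[0,\tau_m]$. Its drift \eqref{drift} must vanish, so that
\[
\ip{\alpha x}{Y}+\ip{\beta x}{v}=0\quad\text{a.e.\ on }[0,\tau_m],\qquad
\text{where }\ \alpha=(\cA-F)\Xi+\cB'\Upsilon,\quad\beta=\cB\,\Xi+\cR\Upsilon .
\]
Taking $Z=Z^y$ and using the invertibility of $\Phi$, we find
$\alpha=-(\Theta^0)'\beta$. Thus $\ip{\beta x}{v-\Theta^0Y}=0$ for every
$(Y,v)\in\cT$.

Given $e\in\R^k$, let $Y^e$ be the state starting from $0$ with control
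$\Theta^0Y^e+e$. Let $\rho_l=\inf\{t:|\Phi_t^{-1}Y^e_t|\ge l\}\wedge T$ and
\[
Y_t=\Phi_t\,(\Phi^{-1}Y^e)_{t\wedge\rho_l},\qquad
v=\Theta^0Y+e\one_{[0,\rho_l]}.
\]
This is a trajectory. It belongs to $\cT$, because $|\Phi^{-1}Y|\le l$ and
$\Theta^0$ has finite cost. Since $\rho_l=T$ for large $l$ and $e$ is arbitrary,
we get $\beta=0$, and then $\alpha=0$. This means that $\Upsilon=\Theta\Xi$ and
$F=\cA-\cB'\cR^{-1}\cB$ on $[0,\tau_m]$, with $\Theta$ given by \eqref{gain}.

\emph{Third step: $\Xi$ does not degenerate.} Apply \eqref{fund} with both
trajectories equal to $Z^y$, and let $\tau\le\tau_m$ be a stopping time that
reduces the local martingale. From $\cR\ge\mathrm{Id}$, $P_0\ge0$ and \eqref{two}
we obtain
\[
\E\int_0^\tau|(\Theta^0_s-\Theta_s)\Phi_sy|^2ds
\le\E\Big[\ip{P_\tau\Phi_\tau y}{\Phi_\tau y}+\int_0^\tau\ell_s(Z^y)\,ds\Big]
\le\E L_0(Z^y).
\]
By monotone convergence the left side obeys the same bound with $\sup_m\tau_m$ in
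place of $\tau$. As $\Phi^{-1}$ has bounded paths, $\Theta$ becomes a gain when it
is extended by $0$ outside $\bigcup_m[0,\tau_m]$. Its flow equals $\Xi$ on each
$[0,\tau_m]$, and along each path the determinant of this flow is bounded away
from $0$ on $[0,T]$. But $|\det\Xi_{\tau_m}|=1/m$ on $\{\tau_m<T\}$. Hence a.s.\
$\tau_m=T$ for large $m$. Since $H_T=\Xi_T'G\,\Xi_T$, we have $P_T=G$, and $P$ is
a solution.

Finally, let $\tilde P$ be any solution and $(Y,v)$ a closed loop trajectory of
its gain. By \eqref{two} and \eqref{super},
$\ip{P_tY_t}{Y_t}\le\ip{\tilde P_tY_t}{Y_t}$. The flow of that gain is
invertible, so $P\le\tilde P$.
\end{proof}

\begin{remark}
A finite value function is not enough for solvability. Take $n=k=1$, $B=1$ and
$A=C=D=S=0$. Let $G$ be the mark of a single switch occurring at time $T$,
independent of $W$ and with infinite mean. A control can have finite cost only if
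$X_T=0$, and the value at time $0$ is $x^2/T$. No gain steers $x\ne0$ to $0$, so
\eqref{riccati} has no solution.
\end{remark}

\begin{proposition}\label{pr:moments}
Assume $(A_2)$.
\begin{enumerate}
\item The minimal solution exists and satisfies
$\E\sup_t|P_t|^p\le c\,\E\Gamma^p$. It is bounded if $\Gamma$ is bounded.
\item If $\Gamma\in L^2$ and $(P,Q,M)$ is any solution with $\sup_t|P_t|\in L^2$,
then $\E\int_0^T|Q|^2dt<\infty$ and $M$ is a square-integrable martingale.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{sde} and H\"older's inequality the zero gain has finite cost. Take
$Z=(\Psi y,0)$ in \eqref{two}. For $1<r<p$ this gives
\[
|P_t|\le\E^{\F_t}[(\Psi_t^*)^2\Gamma]\le c\,(\E^{\F_t}\Gamma^r)^{1/r},
\]
and part 1 follows from Doob's inequality.

For part 2, let $\|\cdot\|$ be the Frobenius norm and let $[M]$ be the sum of the
quadratic variations of the entries of $M$. Apply It\^o's formula to $\|P\|^2$
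and use $\operatorname{tr}(P\cB'\cR^{-1}\cB)\ge0$. For $\tau$ in a localizing
sequence along which $\int_0^\tau\|Q\|^2dt$ is bounded,
\[
\E\Big[\int_0^\tau\|Q\|^2dt+[M]_\tau\Big]
\le\E\|P_\tau\|^2+2\E\int_0^\tau\operatorname{tr}(P\cA)\,dt
\le c\,\E\big[\sup_t|P_t|^2+\Gamma^2\big]+\frac12\E\int_0^\tau\|Q\|^2dt .
\]
The claim follows by monotone convergence.
\end{proof}

\subsection{Uniqueness for the Riccati equation}

For a bounded solution one can remove the localization in \eqref{fund} along
every square-integrable control, and uniqueness follows. For an unbounded
solution this argument is not available, whatever its moments, because finite
cost yields only $\sup_t|X_t|^2\in L^1$. The next proof compares two solutions
directly. The difference between $\gamma=2$ and $\gamma=3$ appears in the third
step: if $D=0$, the control needs a large energy to double the state in a short
time.

\begin{theorem}\label{th:unique}
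Under $(A_2)$ and $(A_3)$, the Riccati equation \eqref{riccati} has exactly one
$L^{1+}$ solution, namely the minimal one.
\end{theorem}

\begin{proof}
The minimal solution $P$ is an $L^{1+}$ solution by Proposition
\ref{pr:moments}. Let $\tilde P\ge P$ be any $L^{1+}$ solution. Fix $x\in\R^n$,
and let $Z=(X,u)$ and $\tilde Z=(\tilde X,\tilde u)$ be the closed loop
trajectories from $x$ of the gains of $P$ and $\tilde P$. Put
\[
V=(X,\tilde X),\qquad y_t=|P_tX_t|+|\tilde P_t\tilde X_t|,\qquad
f=L_0(Z)^{1/2}+L_0(\tilde Z)^{1/2}.
\]
By \eqref{super} and \eqref{sde}, both $f$ and $\sup_t|V_t|$ are in $L^2$. For
the pair $Z,\tilde Z$ the drift \eqref{fund} vanishes, both for $P$ and for
$\tilde P$. Subtracting, we see that the Wronskian
\[
N_t=\ip{\tilde P_t\tilde X_t}{X_t}-\ip{P_tX_t}{\tilde X_t}
\]
is a local martingale. It satisfies $N_T=0$, $N_0=\ip{(\tilde P_0-P_0)x}{x}$ and
$|N|\le y\,|V|$. We shall prove that $N_0=0$.

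\emph{First step: a bound on $y$.} We claim that the variables $y_\tau$, with
$\tau$ ranging over all stopping times, are uniformly integrable and satisfy
\begin{equation}\label{ybound}
y_\tau\le\E^{\F_\tau}\big[\Psi_\tau^*\,\Gamma^{1/2}f\big].
\end{equation}
We have
\begin{equation}\label{ui}
\Psi_0^*\,|\tilde P_\tau\tilde X_\tau|\le
\ip{\tilde P_\tau\tilde X_\tau}{\tilde X_\tau}^{1/2}\cdot
\Psi_0^*\sup_t|\tilde P_t|^{1/2}.
\end{equation}
The first factor is bounded in $L^2$ by \eqref{super}. The second is a fixed
element of $L^2$, by \eqref{sde} and H\"older's inequality. So the left side is
uniformly integrable; recall also that $\Psi_0^*\ge1$.

By \eqref{fund} for $\tilde Z$ and the trajectories $(\Psi e,0)$, $e\in\R^n$, the
process $\Psi'\tilde P\tilde X+\int_0^\cdot\Psi'S\tilde X\,ds$ is a local
martingale. The Cauchy--Schwarz inequality gives
\[
|G\tilde X_T|+\int_0^T|S_s\tilde X_s|\,ds\le\Gamma^{1/2}L_0(\tilde Z)^{1/2},
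\]
and $\Psi_0^*\Gamma^{1/2}f$ is integrable. This local martingale is therefore of
class (D), hence a martingale, and
\[
\tilde P_\tau\tilde X_\tau=\E^{\F_\tau}\Big[(\Psi_T\Psi_\tau^{-1})'G\tilde X_T
+\int_\tau^T(\Psi_s\Psi_\tau^{-1})'S_s\tilde X_s\,ds\Big].
\]
The same argument applies to $PX$, and the claim follows.

\emph{Second step: $N$ at the doubling times of $V$.} Fix $j_0\ge1$ with
$2^{j_0-1}>|V_0|$. For $j\ge j_0-1$ let
\[
\sigma_j=\inf\{t:|V_t|\ge2^j\}\wedge T,\qquad E_j=\{\sigma_j<T\}.
\]
By the first step, $N$ stopped at $\sigma_j$ is a martingale. Moreover
$N_{\sigma_j}=0$ outside $E_j$. Define
\[
g_j=1+\sup_{t\le\sigma_j}\big(\E^{\F_t}f^{3/2}\big)^{2/3}.
\]
This sequence is nondecreasing, $g_j$ is $\F_{\sigma_j}$-measurable, and
$\sup_jg_j\in L^2$ by Doob's inequality with exponent $4/3$.

Let $\varepsilon=(p-1)/(4p)$ and $q_j=q(\varepsilon^{-1}j\log4)$. By \eqref{tail},
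\eqref{test} and the monotonicity of $q$,
\begin{equation}\label{qj}
\P(\Gamma>q_j)^\varepsilon\le4^{-j},\qquad\sum_jq_j^{-1/\gamma}=\infty .
\end{equation}
We split \eqref{ybound} according to whether $\Gamma\le q_j$ or not. The
conditional H\"older inequality and \eqref{sde} give
\begin{equation}\label{Nbound}
|N_{\sigma_j}|\le c\,2^jq_j^{1/2}g_j+R_j,\qquad
R_j=2^j\,\E^{\F_{\sigma_j}}\big[\Psi^*_{\sigma_j}\Gamma^{1/2}f\,
\one_{\{\Gamma>q_j\}}\big].
\end{equation}
H\"older's inequality with the exponents $1/\varepsilon,\,2p,\,2,\,1/\varepsilon$
and \eqref{qj} yield $\E R_j\le c\,2^{-j}$.

\emph{Third step: the time needed to double.} For $j\ge j_0$ let
$\delta_j=\sigma_j-\sigma_{j-1}$ if $\gamma=3$, and $\delta_j=1$ if $\gamma=2$.
Then $\delta_j>0$ on $E_j$. We claim that
\begin{equation}\label{energy}
\E\sum_{j\ge j_0}4^j\delta_j^{-1}\one_{E_j}<\infty .
\end{equation}
Since $\sup_t|V_t|\in L^2$, we have $\sum_j4^j\P(E_j)<\infty$. This is the claim
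for $\gamma=2$.

If $\gamma=3$, then $D=0$, and $dV=b\,dt+\Sigma\,dW$ with
$\E\int_0^T|b|^2dt<\infty$ and $|\Sigma|\le c|V|$. Let $E_j'$ be the part of
$E_j$ on which $|\int_{\sigma_{j-1}}^{\sigma_j}\Sigma\,dW|>2^{j-2}$. On $E_j$ we
have $|V_{\sigma_j}-V_{\sigma_{j-1}}|\ge2^{j-1}$. Hence, on $E_j\setminus E_j'$,
\[
4^{j-2}\le\Big(\int_{\sigma_{j-1}}^{\sigma_j}|b|\,dt\Big)^2
\le\delta_j\int_{\sigma_{j-1}}^{\sigma_j}|b|^2dt .
\]
These events contribute at most $16\,\E\int_0^T|b|^2dt$ to \eqref{energy}.
Next, $|\Sigma|\le c\,2^j$ up to time $\sigma_j$. We apply the
Burkholder--Davis--Gundy inequality of order four on
$[\sigma_{j-1},(\sigma_{j-1}+h)\wedge\sigma_j]$, conditionally on
$\F_{\sigma_{j-1}}$. Together with Markov's inequality it gives
\[
\P(E_j'\cap\{\delta_j\le h\})\le\min(1,c\,h^2)\,\P(E_{j-1}),\qquad h>0 .
\]
Taking $h=1/r$ and integrating over $r>0$, we get
$\E[\delta_j^{-1}\one_{E_j'}]\le c\,\P(E_{j-1})$. This proves \eqref{energy}.

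\emph{Fourth step: randomized stopping.} Fix $m\ge j_0$, and in this step replace
$g_{m-1}$ by $0$. For $j\ge m$ define
\[
a_j=2^{-j}q_j^{-1/2},\qquad
\zeta_j=\big(g_j^2-g_{j-1}^2+4^j\delta_j^{-1}\big)\one_{E_j},\qquad
w_j=\frac{a_j\zeta_j}{g_j}.
\]
The variables $w_j$ are nonnegative and $\F_{\sigma_j}$-measurable. By
\eqref{energy}, $\E\sum_{j\ge m}\zeta_j\le c$, with $c$ independent of $m$.

Let $l>m$. We have $g_j^2-g_{j-1}^2\ge g_j(g_j-g_{j-1})$. Since
$a_{j+1}\le a_j/2$, summation by parts gives
$\sum_{j=m}^la_j(g_j-g_{j-1})\ge\frac12\sum_{j=m}^la_jg_j$. Therefore, on $E_l$,
\[
\sum_{j=m}^lw_j\ge\sum_{j=m}^l\Big(\frac{a_jg_j}{2}
+\frac1{\delta_jq_j\,a_jg_j}\Big)\ge\sum_{j=m}^l(\delta_jq_j)^{-1/2}.
\]
If $\gamma=2$, the last sum is $\sum_{j=m}^lq_j^{-1/2}$. If $\gamma=3$, then
$\sum_j\delta_j\le T$, and by H\"older's inequality
\[
\sum_{j=m}^lq_j^{-1/3}=\sum_{j=m}^l(\delta_jq_j)^{-1/3}\delta_j^{1/3}
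\le T^{1/3}\Big(\sum_{j=m}^l(\delta_jq_j)^{-1/2}\Big)^{2/3}.
\]
In both cases \eqref{qj} shows that for every $\Lambda>0$ there is a
deterministic $l$ such that $\sum_{j=m}^lw_j\ge\Lambda$ on $E_l$.

Let $\chi_j=\min\big(1,\Lambda^{-1}\sum_{i=m}^jw_i\big)$ and $\chi_{m-1}=0$. Then
$\chi_l=1$ on $E_l$, while $N_{\sigma_l}=0$ outside $E_l$. The martingale
property gives
\[
N_0=\E N_{\sigma_l}=\E[\chi_lN_{\sigma_l}]
=\sum_{j=m}^l\E\big[(\chi_j-\chi_{j-1})N_{\sigma_j}\big].
\]
As $0\le\chi_j-\chi_{j-1}\le\min(1,w_j/\Lambda)$, it follows from \eqref{Nbound}
that
\[
|N_0|\le\frac c\Lambda\,\E\sum_{j\ge m}\zeta_j+\sum_{j\ge m}\E R_j
\le\frac c\Lambda+c\,2^{-m}.
\]
Since $\Lambda$ and $m$ are arbitrary, $N_0=0$.

\emph{Fifth step: conclusion.} We use \eqref{fund} for $\tilde P$ and for $P$,
with both trajectories equal to $\tilde Z$. It shows that
$\ip{(\tilde P-P)\tilde X}{\tilde X}$ is a local supermartingale. This process is
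nonnegative and starts from $N_0=0$, so it vanishes identically. As $x$ is
arbitrary and the flow of the gain of $\tilde P$ is invertible, $\tilde P=P$.
\end{proof}

\begin{remark}\label{rem:scalar}
If $n=1$ and $D=0$, condition $(A_3)$ is not needed. In that case
$X_t=\Psi_tx\exp(-\int_0^t|B|^2P\,ds)$, and similarly for $\tilde X$, so
$|V|\le2|x|\Psi_0^*$. By \eqref{ui} the local martingale $N$ is of class (D), and
$N_0=0$.
\end{remark}

\subsection{The optimal feedback}

\begin{theorem}\label{th:synthesis}
Assume $(A_1)$ and that some gain has finite cost, as is the case under $(A_2)$.
Let $P$ be the minimal solution and $\Theta$ its gain. Fix $t\in[0,T]$ and
$x\in\R^n$.
\begin{enumerate}
\item There is exactly one optimal control $\bar u$ on $[t,T]$, and
$J(t,x,\bar u)=\ip{P_tx}{x}$.
\item The optimal state is the unique solution of
\[
d\bar X_s=(A_s+B_s\Theta_s)\bar X_s\,ds+(C_s+D_s\Theta_s)\bar X_s\,dW_s,\qquad
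\bar X_t=x,
\]
and $\bar u=\Theta\bar X$. If $D=0$, this reads $\bar u_s=-B_s'P_{s-}\bar X_s$.
\item Under $(A_2)$ we have $\E\int_t^T|\bar u_s|^2ds<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta=\Xi_t^{-1}x$ and $(\bar X,\bar u)=\bar Z^\eta$ on $[t,T]$. By Theorem
\ref{th:exist}, $\bar u=\Theta\bar X$ and
$J(t,x,\bar u)=\ip{H_t\eta}{\eta}=\ip{P_tx}{x}$. For any control $u$,
\eqref{orth} gives
\[
J(t,x,u)\ge\ip{P_tx}{x}+\E^{\F_t}\int_t^T|u_s-\bar u_s|^2ds ,
\]
the inequality being trivial where the left side is infinite. This proves parts 1
and 2. Part 3 holds because $\E|P_t|<\infty$ by Proposition \ref{pr:moments}.
\end{proof}

For bounded weights, $(A_3)$ holds with a constant $q$. Proposition
\ref{pr:moments} and Theorems \ref{th:unique} and \ref{th:synthesis} therefore
contain the existence, uniqueness and synthesis theorems of \cite{CFGT}.

\subsection{Sharpness of the tail condition}

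\begin{theorem}\label{th:sharp}
Let $T>0$ and $\gamma\in\{2,3\}$. Let $q:[0,\infty)\to[1,\infty)$ be
nondecreasing with $\int_0^\infty q(s)^{-1/\gamma}ds<\infty$. Then there is a
problem with $n=2$ and $k=d=1$ that has the following properties.
\begin{enumerate}
\item The filtration is generated by $W$ and by one independent switching time
with continuous compensator.
\item $A=C=S=0$ and $|B|,|D|\le1$. If $\gamma=3$ then $D=0$, and if $\gamma=2$
then $B=0$.
\item $\Gamma=|G|$ satisfies \eqref{tail} and has moments of all orders.
\item Equation \eqref{riccati} has a continuum of solutions for which
$\sup_t|P_t|$ has moments of all orders, $\E\int_0^T|Q|^2dt<\infty$, and $M$ is a
square-integrable martingale.
\end{enumerate}
\end{theorem}

\begin{proof}
We divide $[0,T)$ into infinitely many stages. In each stage the control moves
one of the two coordinates. Afterwards the system may be switched off, with a
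penalty for the distance of the state from a certain line.

\emph{First step: the data.} The numbers
$a_j=\max\big(q(\frac{j-1}2)^{-1/\gamma},\,j^{-2}\big)$, $j\ge1$, are
nonincreasing and summable, and $a_1=1$. Put $h_0=1$ and
$h_j=\max_{1\le i\le j}2^{i-j}a_i$. Then, for $j\ge1$,
\begin{equation}\label{hj}
\sum_ih_i<\infty,\qquad \tfrac12h_{j-1}\le h_j\le h_{j-1},\qquad
h_j^{-\gamma}\le\min\big(q(\tfrac{j-1}2),\,j^{2\gamma}\big).
\end{equation}
Let $\beta=1/2$ if $\gamma=3$ and $\beta=1/4$ if $\gamma=2$. Define
\[
r_j=\beta^{-j/2}h_j^{(\gamma-1)/2},\qquad m_j=r_j/r_{j-1}\in[2^{-1/2},2].
\]
Let $e_j=(1,0)'$ for odd $j$ and $e_j=(0,1)'$ for even $j$. Define
$G_j\in\cS_2^+$ by
\[
\ip{G_jx}{x}=\tfrac15\,h_j^{-\gamma}\big(\ip x{e_j}-m_j\ip x{e_{j-1}}\big)^2,
\qquad\text{so that}\quad|G_j|\le h_j^{-\gamma}.
\]

Let $t_0=0$ and $t_j=t_{j-1}+2\lambda h_j$, with $\lambda$ chosen so that
$t_j\uparrow T$. Let $s_j$ be the midpoint of $[t_{j-1},t_j]$. The switching time
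$T_1$ is independent of $W$, and with probability $2^{-j}$ it is uniformly
distributed on $(s_j,t_j)$. Its law has no atoms, so its compensator is
continuous. Put $O_j=\Omega$ if $\gamma=3$, and $O_j=\{W_{s_j}>W_{t_{j-1}}\}$ if
$\gamma=2$. Let
\[
\Omega_0=\Omega,\qquad\Omega_j=\Omega_{j-1}\cap O_j\cap\{T_1>t_j\},\qquad
\kappa(\omega)=\min\{j:\omega\notin\Omega_j\}.
\]
Then $\P(\kappa>j)=\P(\Omega_j)=\beta^j$. Finally set
\[
G=\sum_{j\ge1}G_j\one_{\Omega_{j-1}\cap O_j\cap\{T_1\le t_j\}},\qquad
b_t=\sum_{j\ge1}e_j\one_{\Omega_{j-1}}\one_{(t_{j-1},s_j]}(t).
\]
We take $(B,D)=(b,0)$ if $\gamma=3$, and $(B,D)=(0,b)$ if $\gamma=2$.

By \eqref{hj}, $|G|\le\min\big(q(\frac{\kappa-1}2),\kappa^{2\gamma}\big)$. Hence
$G$ has all moments, and $\P(|G|>q(s))\le\P(\kappa-1>2s)\le2^{-2s}\le e^{-s}$.
Properties 1--3 are proved.

\emph{Second step: reduction to a recursion.} Let $\pi_j=1/(\lambda h_j)$ if
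$\gamma=3$, and $\pi_j=1$ if $\gamma=2$. Define continuous maps
$\phi_j:\cS_2^+\to\cS_2^+$ by
\begin{equation}\label{phi}
\ip{\phi_j(\Pi)x}{x}=\min_{a\in\R}\Big\{\pi_ja^2
+\beta\ip{(\Pi+G_j)(x+ae_j)}{x+ae_j}\Big\}.
\end{equation}
Suppose that a sequence $(\Pi_j)_{j\ge0}$ in $\cS_2^+$ satisfies
\begin{equation}\label{rec}
\Pi_{j-1}=\phi_j(\Pi_j),\qquad|\Pi_j|\le c\,(1+j)^{2\gamma},\qquad j\ge1 .
\end{equation}
We show that there is a solution as in property 4 with $P_{t_j}=\Pi_j$ on
$\Omega_j$ for all $j$.

The matrix $G^{(j)}=\Pi_j\one_{\Omega_j}+G\one_{\Omega_j^c}$ is bounded and
$\F_{t_j}$-measurable. Let $P^{(j)}$ be the minimal solution on $[0,t_j]$ with
final value $G^{(j)}$. We compute $P^{(j)}_{t_{j-1}}$ as a value function, using
Theorem \ref{th:synthesis}.

Outside $\Omega_{j-1}$ the state does not move after $t_{j-1}$, so there
$P^{(j)}=G$ on $[t_{j-1},t_j]$. On $\Omega_{j-1}$, a state starting from $x$ at
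time $t_{j-1}$ equals $x+\xi e_j$ on $[s_j,t_j]$, for some $\F_{s_j}$-measurable
$\xi$. On the same event $\E^{\F_{s_j}}G^{(j)}=\frac12\one_{O_j}(\Pi_j+G_j)$. The
cost is therefore
\[
\E^{\F_{t_{j-1}}}\Big[\int_{t_{j-1}}^{t_j}u_t^2\,dt
+\tfrac12\one_{O_j}\ip{(\Pi_j+G_j)(x+\xi e_j)}{x+\xi e_j}\Big].
\]
If $\gamma=3$, then $\xi=\int_{t_{j-1}}^{s_j}u\,dt$ and
$\int u^2dt\ge\pi_j\xi^2$. Equality holds when $u$ is constant on
$(t_{j-1},s_j]$ and zero afterwards.

If $\gamma=2$, then $\xi=\int_{t_{j-1}}^{s_j}u\,dW$. We argue conditionally on
$\F_{t_{j-1}}$, where the cost is finite. The variable $\xi$ is centred, and its
variance is at most the mean of $\int u^2dt$. If $a$ is its mean given $O_j$,
then $-a$ is its mean given $O_j^c$. By Jensen's inequality the cost is at least
the expression in braces in \eqref{phi}, with $\Pi=\Pi_j$. Equality is attained
for $\xi=a(2\one_{O_j}-1)$, which is a stochastic integral over $(t_{j-1},s_j]$
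by It\^o's representation theorem.

In both cases the value on $\Omega_{j-1}$ is $\ip{\phi_j(\Pi_j)x}{x}$. Thus
$P^{(j)}_{t_{j-1}}=G^{(j-1)}$, and we can define $P=P^{(j)}$ on $[t_{j-1},t_j]$
and $P_T=G$. We join the processes $Q^{(j)}$ and the increments of $M^{(j)}$ in
the same way. After the time $t_\kappa<T$ we have $P=G$ and $Q=0$, and $M$ is
constant. The stopping times equal to $t_j$ on $\Omega_j$ and to $T$ elsewhere
localize $M$. Hence $(P,Q,M)$ solves \eqref{riccati} on $[0,T]$.

The zero control gives $P^{(j)}_t\le\E^{\F_t}G^{(j)}$. Consequently
\[
\sup_t|P_t|\le\max_{1\le j\le\kappa}(|\Pi_j|+|G_j|)\le c\,(1+\kappa)^{2\gamma},
\]
which has all moments. The assertions on $Q$ and $M$ follow from Proposition
\ref{pr:moments}.

\emph{Third step: a continuum of solutions of \eqref{rec}.} For $i\ge1$, to be
chosen below, let $x^*=r_ie_i+r_{i-1}e_{i-1}$ and
$\varepsilon_i=\sum_{j>i}h_j$. For $l>i$ and $\alpha\ge0$ put
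\[
v_l(\alpha)=\beta^i\,
\ip{\phi_{i+1}\circ\dots\circ\phi_l(\alpha\,\mathrm{Id})\,x^*}{x^*}.
\]
We iterate \eqref{phi}, writing the state after stage $j$ as
$r_jz_je_j+r_{j-1}z_{j-1}e_{j-1}$. Since $\beta^jr_j^2=h_j^{\gamma-1}$, we find
that $v_l(\alpha)$ is the minimum over $z_{i+1},\dots,z_l$, with
$z_{i-1}=z_i=1$, of
\[
\sum_{j=i+1}^l\Big[\beta^{j-1}\pi_j(r_jz_j-r_{j-2}z_{j-2})^2
+\frac{(z_j-z_{j-1})^2}{5h_j}\Big]
+\alpha\beta^l\big(r_l^2z_l^2+r_{l-1}^2z_{l-1}^2\big).
\]
First take $\alpha=0$ and all $z_j=1$. As $0<r_{j-2}\le2r_j$, we have
$(r_j-r_{j-2})^2\le r_j^2$, and so
\[
v_l(0)\le\beta^{-1}\sum_{j>i}\pi_jh_j^{\gamma-1}=c_0\,\varepsilon_i ,
\]
where $c_0=2/\lambda$ if $\gamma=3$ and $c_0=4$ if $\gamma=2$. Next take
$\alpha=h_l^{-\gamma}$. From $1=z_l-\sum_{j=i+1}^l(z_j-z_{j-1})$ and the
Cauchy--Schwarz inequality,
\[
v_l(h_l^{-\gamma})\ge\frac15\min_z\Big[\sum_{j=i+1}^l\frac{(z_j-z_{j-1})^2}{h_j}
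+\frac{z_l^2}{h_l}\Big]\ge\frac1{5(\varepsilon_i+h_l)}\ge\frac1{10\,\varepsilon_i}.
\]

Since $\varepsilon_i\to0$, we can fix $i$ with
$c_0\varepsilon_i<1/(10\varepsilon_i)$. Let $\vartheta$ be any number between
these two. By continuity, for each $l>i$ there is
$\alpha_l\in[0,h_l^{-\gamma}]$ with $v_l(\alpha_l)=\vartheta$. Define
$\Pi^l_l=\alpha_l\mathrm{Id}$ and $\Pi^l_{j-1}=\phi_j(\Pi^l_j)$ for
$1\le j\le l$. The choice $a=0$ in \eqref{phi}, together with \eqref{hj}, gives
\[
|\Pi_j^l|\le\sum_{m=j+1}^l\beta^{m-j}m^{2\gamma}+\beta^{l-j}l^{2\gamma}
\le c\,(1+j)^{2\gamma},
\]
with $c$ independent of $j$ and $l$. Along a diagonal subsequence
$\Pi_j^l\to\Pi_j$ for every $j$. The limit satisfies \eqref{rec} and
$\beta^i\ip{\Pi_ix^*}{x^*}=\vartheta$. By the second step, different values of
$\vartheta$ give solutions of \eqref{riccati} that differ at time $t_i$ on the
event $\Omega_i$, which has positive probability.
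\end{proof}

\begin{remark}
For a given $q$, Theorems \ref{th:unique} and \ref{th:sharp} show that
\eqref{test} is necessary and sufficient for uniqueness of the $L^{1+}$ solution
to hold for all data satisfying $(A_2)$ and \eqref{tail}, with $D=0$ when
$\gamma=3$. Particular data may have a unique solution for other reasons, as in
Remark \ref{rem:scalar}.

Given $0<\alpha<1/\gamma$, the choice $q(s)=(1+s)^a$ with $\gamma<a<1/\alpha$
yields non-uniqueness with $\E\exp(r\Gamma^\alpha)<\infty$ for every $r>0$. By
Theorem \ref{th:synthesis}, only the minimal solution represents the value
function in such an example.

Finally, the construction works unchanged when the events $\{T_1>t_j\}$ and
$\{T_1\le t_j\}$ are replaced by $\{W_{t_j}>W_{s_j}\}$ and its complement. The
same thresholds are therefore sharp in a purely Brownian filtration.
\end{remark}

\end{document}
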